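# Beyond Strategic Decoupling in Demand Response: The Large-Population Limit of Mediated Communication under Uniform Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator that dispatches loads from unverifiable reports loses welfare, because consumers reveal only coarse information. Munif et al. showed that one-shot reporting decouples into single-consumer games, and they proposed a bias-minimizing tariff. This paper determines how much of the remaining loss can be removed when the aggregator cannot commit to a dispatch rule. We assume quadratic payoffs, independent uniform valuations, full dispatch participation, and finitely many consumer groups that grow in proportion to supply. We find the exact large-population limit of the least loss over all personalized per-unit tariffs and all communication protocols, including mediated and multi-round ones. The limit is the value of a variational problem with a Fisher-information constraint, and it is strictly below the best decoupled loss. It is approached in exact equilibrium, at the bias-minimizing tariff, by a mediator who distorts all reports with one common hidden random variable. If $\tau\in(0,1)$ is the pass-through of a common valuation shift to marginal cost, at most a fraction $\tau/4+\tau^2/8<3/8$ of the decoupled loss can be removed. For identical consumers, at least $\tau/4+\tau^2/12$ can be removed.

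## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ k$ | Consumer index; group index |
| $\omega_n=\mu_n+w_nz_n$ | Valuation, with $z_n$ uniform on $[-1,1]$ |
| $p_n,\ p^*$ | Per-unit tariff; bias-minimizing tariff |
| $\epsilon_n,\ \tau$ | Individual and total pass-through to marginal cost |
| $e_n,\ \xi$ | Individual and aggregate estimation error |
| $d_n,\ \Phi_n$ | Dispatch gap; incentive profile |
| $L_N^{\rm sep},\ L_N^*$ | Least normalized loss over separable protocols; over all protocols |
| $\Lambda$ | Limit of $L_N^*/L_N^{\rm sep}$ |

## I. Introduction

Efficient demand response (DR) depends on valuations that only consumers know. Munif et al. [1] model their transmission as cheap talk [2]: a tariff is posted, each consumer sends one message, and a welfare-maximizing aggregator dispatches. When the set of dispatched consumers is fixed, the game splits into independent single-sender games, and one tariff $p^*$ minimizes the mean-squared bias in all of them. Some welfare is still lost. The design question that remains is: *can another tariff, or another way of communicating, do better, and by how much?*

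Single-sender theory suggests that nothing can be gained under uniform priors. Noise and mediation help when the bias is constant [3], [4]. At $p^*$, however, each subgame of [1] is the linear-bias game of [5], [6]. For that game, Alonso and Rantakari [7] proved that one round of unmediated talk is optimal among all mediated protocols.

Less is known when several senders hold independent information. Carrasco and Fuchs [8] study a multi-round procedure for two senders and one common decision. Best et al. [9] solve a large-population problem with a binary decision, in which the receiver's obedience constraint can be dropped. Dai and Merotto [10] characterize when mediation can be informative in linear-quadratic games where the informed players also act. Linking reports is known to relax incentives, through quotas [11] or rankings [12]. These results do not give the optimum in the DR model, where the receiver chooses $N$ continuous actions and cannot commit.

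This paper finds that optimum for large populations with uniform priors and full participation. The contributions are as follows.

1) *Lower Bound for All Tariffs and Protocols.* We bound the limiting loss of every equilibrium of every communication protocol, under arbitrary personalized per-unit tariffs. The main step controls estimation errors that are correlated across consumers.

2) *A Matching Coupled Protocol.* We approach the bound at $p^*$ with a protocol that is exactly incentive compatible for every sufficiently large $N$. It strictly improves on every protocol that treats consumers separately. Thus the single-sender optimality of [7] does not extend to the population, even though the one-shot game decouples exactly.

3) *Explicit Size of the Improvement.* The removable fraction of the loss is always positive and always below $3/8$. For identical consumers we locate it within $\tau^2/24$.

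Section II gives the model and Section III the decoupled benchmark. Section IV derives the limit, Section V evaluates it, and Section VI concludes.

**Notation.** We write $\langle f\rangle=\frac12\int_{-1}^1f$. The space $H_0^1$ consists of the absolutely continuous functions on $[-1,1]$ that vanish at $\pm1$ and have a square-integrable derivative. A consumer index on a group quantity refers to that consumer's group.

## II. Strategic Communication Model

### A. System Model

The payoffs are those of [1], except that tariffs may be personalized. With $X=\sum_nx_n$,

$$
u_{\mathrm S,n}=(\omega_n-p_n)x_n-\tfrac{\alpha_n}{2}x_n^2,\qquad
u_{\mathrm R}=\sum_n\big(\omega_nx_n-\tfrac{\alpha_n}{2}x_n^2\big)-aX^2-bX .
$$

The valuations are $\omega_n=\mu_n+w_nz_n$, where the $z_n$ are independent and uniform on $[-1,1]$. Define

$$
G=1+2a\sum_n\alpha_n^{-1},\qquad \epsilon_n=\frac{2a}{\alpha_nG},\qquad \gamma_n=1-\epsilon_n,\qquad p^*=b+\sum_n\epsilon_n(\mu_n-b).
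$$

Here $\gamma_n$ and $p^*$ are the receiver slope and the bias-minimizing tariff of [1], and $\sum_n\epsilon_n=1-1/G$.

Suppose the Aggregator observes a signal $S$, and let $\hat z_n=\mathbb E[z_n\mid S]$. Put

$$
e_n=w_n(z_n-\hat z_n),\qquad Y=\sum_n\epsilon_nw_nz_n,\qquad \lambda=\mathbb E[Y\mid S],\qquad \xi=Y-\lambda=\sum_n\epsilon_ne_n .
$$

The first-order conditions give marginal cost $p^*+\lambda$ and dispatch

$$
x_n=(\mu_n+w_n\hat z_n-p^*-\lambda)/\alpha_n. \tag{1}
$$

Consumer $n$'s payoff equals $[(\omega_n-p_n)^2-d_n^2]/(2\alpha_n)$, where the *dispatch gap* is

$$
d_n=\omega_n-p_n-\alpha_nx_n=e_n+\lambda+\eta_n,\qquad \eta_n=p^*-p_n. \tag{2}
$$

The welfare loss relative to full communication is $\frac12\mathbb E[\mathbf e^\top\mathbf Q^{-1}\mathbf e]$, with $\mathbf Q=\operatorname{diag}(\alpha_n)+2a\mathbf 1\mathbf 1^\top$. By the Sherman–Morrison formula it equals $GL/(4aN)$, where the *normalized loss* is

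$$
L=N\Big(\sum_n\epsilon_n\,\mathbb Ee_n^2-\mathbb E\xi^2\Big). \tag{3}
$$

### B. Modeling Assumptions and Scope

In addition to uniform priors, the following assumptions hold throughout.

(1) *Full Participation.* The dispatch (1) is positive for all possible posterior means. This is condition (C0) of [1]. It holds once all $\mu_n$ are raised by a sufficiently large common amount.

(2) *Large Population.* There are $K$ groups with fixed parameters $\alpha_k>0$, $w_k>0$ and $\mu_k$. Group $k$ has $N_k$ members, and $N_k/N$ has a positive limit. The cost has fixed $b$, and $a=a_0/N$ with $a_0>0$. Hence $\epsilon_n=\Theta(1/N)$, and the factor $G/(4aN)$ has a positive finite limit. Define

$$
\tau_k=\lim N_k\epsilon_k,\qquad r_k^2=\lim N\epsilon_kw_k^2,\qquad \tau=\sum_k\tau_k\in(0,1),\qquad V=\sum_k\tau_kr_k^2 .
$$

(3) *Instruments.* Payments are $p_nx_n$, with $p_n$ fixed in advance, and the Aggregator dispatches optimally given its beliefs. The restriction on payments matters, since expected-externality transfers would implement the efficient dispatch [13].

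### C. Protocols and Equilibrium Concept

After tariffs are posted and types are drawn, consumers report privately to a mediator. The mediator sends a signal to the Aggregator, who then dispatches.

**Definition 1 (Truthful and Separable Protocols).** A *protocol* is a Markov kernel from report profiles in $[-1,1]^N$ to signals $S$, together with a version of the posterior means $\hat z_n\in[-1,1]$ under truthful reporting.

- It is *truthful* if, given (1) and truthful reports by the others, every type of every consumer finds a truthful report optimal.
- It is *separable* if $S=(S_1,\dots,S_N)$, each $S_n$ is generated from report $n$ alone with independent randomness, and $\hat z_n$ depends only on $S_n$.

By the revelation principle [14], [15], every perfect Bayesian equilibrium of a costless communication stage yields a truthful protocol. The mediator simulates the equilibrium and lets $S$ be everything the Aggregator would have seen. This covers multiple rounds, feedback, and talk among consumers. The equilibria of [1] yield separable protocols.

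Let $L_N^*$ be the infimum of $L$ over all tariff vectors and all truthful protocols. Let $L_N^{\rm sep}$ be the same infimum over separable ones.

## III. Incentives and the Decoupled Benchmark

Let $\mathbb E_t$ denote expectation when Consumer $n$ has and reports type $z_n=t$. Define the *incentive profile*

$$
\Phi_n(t)=\mathbb E_t[d_n^2]-4w_n\,\mathbb E[d_n\mathbf 1\{z_n\le t\}]. \tag{4}
$$

The next lemma is the usual envelope characterization, as in [4].

**Lemma 1 (Incentive Compatibility).** A protocol is truthful if and only if, for every $n$, $\Phi_n$ is constant and $\mathbb E_tx_n$ is nondecreasing in $t$. In that case, for every $h\in C^1$ with $h(\pm1)=0$,

$$
\mathbb E\big[h'(z_n)d_n^2+2w_nh(z_n)d_n\big]=0. \tag{5}
$$

*Proof.* Drop the index $n$. Type $z$ reporting $t$ has mean-squared gap $\mathbb E_t(d+w(z-t))^2$. Put $Q(t)=w^2t^2-\mathbb E_td^2$ and $\sigma(t)=2w(wt-\mathbb E_td)$. Truthfulness says that $Q(z)\ge Q(t)+\sigma(t)(z-t)$ for all $z,t$. This holds exactly when $\sigma$ is nondecreasing and $Q(z)-Q(t)=\int_t^z\sigma$, which are the two stated conditions. Identity (5) is $\langle h'\Phi\rangle=0$. ∎

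**Proposition 1 (Best Separable Protocol).** For every $N$,

$$
L_N^{\rm sep}=N\sum_n\frac{\epsilon_n^2\gamma_nw_n^2}{3(3+\epsilon_n)},\qquad\text{so that}\qquad L_N^{\rm sep}\to\frac V9 .
$$

This value is attained at $p^*$ by a one-shot equilibrium with infinitely many intervals.

*Proof.* See Appendix A.

Proposition 1 is essentially the theorem of [7] applied to each subgame, and we claim no novelty for it. It shows that any improvement on [1] must couple the consumers' reports.

## IV. Analysis of Coupled Protocols

### A. The Limit Problem

For $\mathbf s=(s_1,\dots,s_K)\in(H_0^1)^K$, define

$$
m=\sum_k\tau_k\langle s_k\rangle,\qquad I(\mathbf s)=\sum_k\frac{\tau_k}{r_k^2}\langle s_k'^2\rangle,
$$

$$
F_k(z)=3s_k(z)^2-2m\,s_k(z)-r_k^2z^2,\qquad D_k=\max_{|z|\le1}F_k(z),
$$

$$
J(\mathbf s)=\frac V9+\frac13\Big(\sum_k\tau_kD_k-m^2\Big). \tag{6}
$$

The set $\{I\le1\}$ is compact in the uniform norm, so $J$ attains its minimum there. The choice $\mathbf s=0$ gives the separable value $V/9$.

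**Theorem 1 (Least Loss over All Tariffs and Protocols).** Under the assumptions of Section II,

$$
\lim_{N\to\infty}L_N^*=\min_{I(\mathbf s)\le1}J(\mathbf s).
$$

The limit is unchanged if every tariff is required to equal $p^*$.

*Proof sketch.* The function $s_k(z)/\sqrt N$ is the loading of a consumer's estimation error on the standardized aggregate error. The Aggregator knows the priors, so it can detect a common distortion from the empirical distribution of what it receives. This gives $I(\mathbf s)\le1$. Truthfulness fixes how the total error variance depends on the type, up to a constant. That variance must be at least $s_k^2/N$, and the least admissible constant gives $D_k$.

Appendix B proves the lower bound in full. The rest of this section proves the upper bound.

### B. A Common Mask

Let each $s_k$ be smooth and vanish at $\pm1$, with $I(\mathbf s)<1$. Let $\varphi_k^u$ be the time-$u$ flow of the vector field $s_k/w_k$. It is an increasing diffeomorphism of $[-1,1]$. Choose $R$ with $I(\mathbf s)+\pi^2/R^2<1$.

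In the *mask protocol*, the mediator draws one variable $W$ with density $R^{-1}\cos^2(\pi u/2R)$ on $[-R,R]$. It keeps $W$ secret and sends

$$
S_n=\varphi_n^{W/\sqrt N}(z_n),\qquad n=1,\dots,N.
$$

Put $U=\mathbb E[W\mid S]-W$ and $q_N=1/\mathbb EU^2$.

**Lemma 2 (Effect of the Mask).** At the tariff $p^*$:

(i) $\limsup q_N<1$, and $q_NL\to\sum_k\tau_k\langle s_k^2\rangle-m^2$.

(ii) For large $N$, $\mathbb E_tx_n$ is increasing in $t$.

(iii) For $n$ in group $k$, up to an additive constant and an error tending to zero in $C^1[-1,1]$,

$$
N\Phi_n(t)=q_N^{-1}\big(3s_k(t)^2-2m\,s_k(t)\big)-r_k^2t^2 .
$$

*Proof.* See Appendix C.

### C. Restoring Exact Incentives

The mask alone does not make $\Phi_n$ constant. We correct it by occasionally pooling an interval of reports. Intervals are taken closed on the left and open on the right, except that those ending at $1$ are closed. For a measure $\nu$ on intervals $B\subset[-1,1]$, with center $c$ and half-length $\ell$, define

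$$
(P_\epsilon\nu)(t)=\int\Big(1+\epsilon\,\frac{t^2-c^2}{\ell^2}\Big)\mathbf 1_B(t)\,d\nu(B).
$$

**Lemma 3 (Exact Representation by Pooling).** Let $g\in C^1[-1,1]$ be positive, with $g'(-1)>0>g'(1)$. Suppose that $g_N\to g$ in $C^1$ and $\epsilon=\epsilon(N)\to0$. For large $N$ there are nonnegative measures $\nu_N$ with $P_\epsilon\nu_N=g_N$ at every point. Their masses are bounded, and the lengths of the intervals they use are bounded away from zero.

*Proof.* See Appendix D.

*Proof of the upper bound in Theorem 1.* Start from a minimizer $\mathbf s$. At an arbitrarily small cost in $J$, we may assume that the $s_k$ are smooth and

$$
I(\mathbf s)<1,\qquad m\,s_k'(-1)>r_k^2,\qquad m\,s_k'(1)<-r_k^2. \tag{7}
$$

To arrange this, use $J(-\mathbf s)=J(\mathbf s)$ to take $m\ge0$. Shrink $\mathbf s$ slightly, add a small positive bump so that $m>0$, and approximate by smooth functions supported in $(-1,1)$. Then add $C\theta\chi((1-|z|)/\theta)$ to each $s_k$. Here $\chi$ is smooth on $[0,\infty)$, vanishes beyond $1$, and has $\chi(0)=0$ and $\chi'(0)=1$. For fixed $C>2\max_kr_k^2/m$, this term has $H^1$ norm $O(\sqrt\theta)$, and (7) holds for small $\theta$.

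Fix $\delta>0$. By (7), the function $g_k=D_k+\delta-F_k$ satisfies the hypotheses of Lemma 3.

After receiving the reports, the mediator independently selects one of two modes.

1. With probability $q_N$, it runs the mask protocol.
2. Otherwise, independently for each consumer of group $k$, it draws an interval from the sub-probability measure
$$
\frac{d\nu_k(B)}{N(1-q_N)\gamma_kw_k^2\ell^2},
$$
and draws no interval with the remaining probability. A report inside the drawn interval is revealed only to lie in it. Every other report is revealed exactly.

The Aggregator is told the mode and the intervals. Hence $\Phi_n$, $\mathbb E_tx_n$ and $L$ are averages over these draws.

Lemma 2(iii) and the partition formula (9) of Appendix A give

$$
N\Phi_n=F_k+\varrho_{k,N}+P_{\epsilon_k}\nu_k+\text{const},
$$

where $\varrho_{k,N}\to0$ in $C^1$ and $\varrho_{k,N}$ does not depend on the measures $\nu_1,\dots,\nu_K$. By Lemma 3, choose $\nu_k$ with $P_{\epsilon_k}\nu_k=g_k-\varrho_{k,N}$. Each consumer is assigned an interval with probability $O(1/N)$, so the second mode is well defined for large $N$.

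Now $\Phi_n$ is exactly constant, and expected dispatch is nondecreasing in both modes. By Lemma 1, the protocol is truthful.

It remains to compute its loss. Pooling an interval gives $\mathbb Ee_n^2=w_n^2\ell^3/3$, and the errors in the second mode are independent. That mode therefore contributes

$$
\sum_n\frac{\epsilon_n}{3}\int\ell\,d\nu_n=\sum_n\frac{\epsilon_n\langle P_{\epsilon_n}\nu_n\rangle}{3+\epsilon_n}\;\longrightarrow\;\frac13\sum_k\tau_k\langle g_k\rangle .
$$

Adding the contribution of the mask from Lemma 2(i),

$$
L\to\sum_k\tau_k\langle s_k^2\rangle-m^2+\frac13\sum_k\tau_k\Big(D_k+\delta-3\langle s_k^2\rangle+2m\langle s_k\rangle+\frac{r_k^2}3\Big)=J(\mathbf s)+\frac{\tau\delta}3 .
$$

Since $\delta$ is arbitrary, the upper bound follows. ∎

**Remark 1 (Why Coupling Helps).** Credibility requires some estimation error, and separable protocols make these errors independent. An error shared by many consumers is cheaper, because marginal cost moves with it and offsets part of its effect on dispatch. This is the term $-\mathbb E\xi^2$ in (3). The mask replaces part of the independent error by shared error. The mediator handles no payments and has no authority over dispatch.

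## V. Performance Analysis

### A. Size of the Improvement

Let $\Lambda=\lim L_N^*/L_N^{\rm sep}=9\min J/V$. Then $1-\Lambda$ is the fraction of the best decoupled loss that can be removed in the limit.

**Theorem 2 (Removable Fraction).** Under the assumptions of Section II,

$$
0<\frac9{64}\,\frac{(\sum_k\tau_kr_k)^2}{V}\;\le\;1-\Lambda\;\le\;\frac\tau4+\frac{\tau^2}8<\frac38 .
$$

If all $r_k$ are equal, in particular for identical consumers, then

$$
\frac\tau4+\frac{\tau^2}{12}\;\le\;1-\Lambda\;\le\;\frac\tau4+\frac{\tau^2}8 .
$$

*Proof sketch.* Convexity shows that equal $r_k$ is the most favorable case. An explicit piecewise quadratic loading gives the lower estimate in that case. The same function supplies the weights in a Cauchy–Schwarz bound for the upper estimate. See Appendix E.

**Table I.** Removable fraction of the decoupled loss, from Theorem 2.

| $\tau$ | 0.2 | 0.4 | 0.6 | 0.8 | $\to1$ |
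|---|---|---|---|---|---|
| At least (identical consumers) | 5.3% | 11.3% | 18.0% | 25.3% | 33.3% |
| At most (any groups) | 5.5% | 12.0% | 19.5% | 28.0% | 37.5% |

Without communication, $L=\frac N3\sum_n\epsilon_n\gamma_nw_n^2$. For identical consumers, the best recovered welfare in the metric of [1] is therefore $1-(\Lambda+o(1))\tau/(3N)$. Coupling changes the leading constant of the shortfall but not its order.

### B. Comparison with Price Taking

In the price-taking benchmark of [1], each consumer chooses its own load at the tariff $p^*$. This lies outside Definition 1, because the Aggregator gives up the dispatch decision.

**Corollary 1 (When No Protocol Beats Price Taking).** Under the assumptions of Section II, if $\tau\le0.23$, then for large $N$ price taking yields higher expected welfare than every truthful protocol at every tariff vector. If $\tau>1/4$, then for large $N$ the equilibrium of Proposition 1 yields higher expected welfare than price taking.

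*Proof.* Apply full participation with $\hat z_n=-1$ and all other posterior means equal to $1$. This gives $\mu_n-w_n>p^*$ for large $N$. The price-taking load is thus $(\omega_n-p^*)/\alpha_n$, which exceeds the efficient load by $Y/\alpha_n$. Its normalized loss is

$$
N(G-1)\,\mathbb EY^2\to\frac{3\tau}{1-\tau}\cdot\frac V9 .
$$

For $\tau\le0.23$ the first factor is below $0.9$, whereas $\Lambda>0.93$. For $\tau>1/4$ it exceeds $1$. ∎

This is a many-sender counterpart of Dessein's comparison of delegation and communication [16].

## VI. Conclusion

For large DR populations with uniform valuations and full participation, we determined the least loss attainable with per-unit tariffs and no dispatch commitment. The tariff of [1] remains asymptotically optimal, even against personalized tariffs and arbitrary communication. Separate reporting is strictly suboptimal, but no protocol removes as much as $3/8$ of its limiting loss.

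The construction uses a trusted mediator, and we have not quantified how large $N$ must be. Non-uniform priors and varying participation are not covered.

## Appendix A: Proof of Proposition 1

In a separable protocol the $e_n$ are independent and centered, so $L=N\sum_n\epsilon_n\gamma_n\mathbb Ee_n^2$. The other consumers' contribution to $\lambda$ is centered and independent of $(z_n,S_n)$. It only adds a constant to $\Phi_n$.

Omit that contribution, divide $d_n$ and $\eta_n$ by $w_n$, and drop the index. Then $d=z-\gamma\hat z+\eta$. Let $v=\mathbb E(z-\hat z)^2$, so that $\mathbb E\hat z^2=\frac13-v$. Averaging the constant $\Phi$ over $t$ gives

$$
\Phi+2\eta=\mathbb Ed^2+2\mathbb E[zd]=\gamma(3+\epsilon)v+\frac{\epsilon^2+2\epsilon}3+\eta^2. \tag{8}
$$

We claim that $\Phi+2\eta\ge\epsilon+\eta^2$.

*Case $|\eta|\le1$.* Given the signal, $z$ and $\mathbf 1\{z\le t\}$ have nonpositive covariance, so $\mathbb E[(z-\hat z)\mathbf 1\{z\le t\}]\le0$. Since $d=\gamma(z-\hat z)+\epsilon z+\eta$, (4) gives $\Phi\ge\epsilon(1-t^2)-2\eta(1+t)$. Taking $t=-\eta$ proves the claim.

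*Case $|\eta|>1$.* Monotonicity gives $\mathbb E_{-1}\hat z\le0\le\mathbb E_1\hat z$. If $\eta>1$, then $\Phi(-1)\ge(\eta-1)^2$. If $\eta<-1$, then $\Phi(1)\ge(\eta+1)^2-4\eta$. In both cases $\Phi+2\eta\ge1+\eta^2$.

By (8), $v\ge\epsilon/(3(3+\epsilon))$, which is the lower bound.

Now let $\eta=0$, and let the signal reveal the cell of a partition into intervals, possibly single points. On a cell with center $c$ and half-length $\ell$, the function $\Phi(t)=(t-\gamma c)^2-2\int_{-1}^t(z-\gamma\hat z)\,dz$ is constant. At the left endpoint this expression equals $(\epsilon c-\ell)^2+\epsilon(1-(c-\ell)^2)$. Hence

$$
\Phi(t)=\epsilon+\gamma(\ell^2-\epsilon c^2). \tag{9}
$$

In the original units, (9) is multiplied by $w_n^2$.

Take the boundaries $\pm\big(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\big)^i$ for $i\ge0$, together with the cell $\{0\}$. This is the partition of [5], [6]. Every cell has $\ell^2=\epsilon c^2$, so $\Phi\equiv\epsilon$. The partition is an equilibrium by Lemma 1, and it attains the bound by (8). ∎

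## Appendix B: Proof of the Lower Bound in Theorem 1

Consider truthful protocols along a subsequence on which $L$ has a finite limit. Write $\bar\tau=\sum_n\epsilon_n$, which tends to $\tau<1$. Since $\xi^2\le\bar\tau\sum_n\epsilon_ne_n^2$, (3) implies

$$
\sum_n\mathbb Ee_n^2=O(1). \tag{10}
$$

The variable $Y$ is a sum of independent centered terms of size $O(1/N)$. By Hoeffding's and Jensen's inequalities, $Y$, $\lambda$ and $\xi$ are $O(N^{-1/2})$ in every $L^q$ with $q<\infty$.

For continuous functions $g_k$, let $[g]_n$ be the average of $g_n$ over the segment between $\hat z_n$ and $z_n$. Thus $w_n(f_n(z_n)-f_n(\hat z_n))=e_n[f']_n$ for $f_k\in C^1$. We repeatedly use $\mathbb E[e_n\mid S]=\mathbb E[\xi\mid S]=0$.

*1) Most tariffs are close to $p^*$.* Let $\mathcal G=\{n:\mathbb Ee_n^2\le N^{-1/2}\}$. By (10), only $O(\sqrt N)$ consumers lie outside $\mathcal G$. Apply (5) with $h=(1-z^2)/2$, and put $y=e_n+\lambda$. This gives

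$$
\eta_n\big(\tfrac23w_n-2\mathbb E[z_ny]\big)=\mathbb E[z_ny^2]-w_n\mathbb E[(1-z_n^2)y].
$$

For $n\in\mathcal G$ we have $\|y\|_2=O(N^{-1/4})$. Hence $\eta_n=O(N^{-1/4})$ uniformly on $\mathcal G$.

*2) The limiting loading.* Draw an independent index $\iota$ with probabilities $\epsilon_n/\bar\tau$, and let $k(\iota)$ be its group. By (10), along a further subsequence,

$$
\big(k(\iota),\,z_\iota,\,\sqrt Ne_\iota,\,\sqrt N\xi\big)\to(\mathsf k,\mathsf z,\mathsf e,\zeta)\quad\text{in law}.
$$

Given all types and $S$, the law of $(k(\iota),z_\iota)$ is a weighted empirical measure. By the law of large numbers it converges in probability to a deterministic limit. Therefore $\zeta$ is independent of $(\mathsf k,\mathsf z)$. Moreover, $\mathbb P(\mathsf k=k)=\tau_k/\tau$, and $\mathsf z$ is uniform given $\mathsf k$.

The variables $N\xi^2$ and $Ne_\iota\xi$ are bounded in $L^{3/2}$, hence uniformly integrable. Define

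$$
m=\|\zeta\|_2,\qquad s_k(z)=\frac1m\,\mathbb E[\mathsf e\zeta\mid\mathsf k=k,\ \mathsf z=z],
$$

with $\mathbf s=0$ if $m=0$. Then $N\mathbb E\xi^2\to m^2$. The identity $\mathbb E\xi^2=\bar\tau\,\mathbb E[e_\iota\xi]$ gives $m=\sum_k\tau_k\langle s_k\rangle$, in agreement with Section IV. Conditional Cauchy–Schwarz and the independence of $\zeta$ give $s_{\mathsf k}(\mathsf z)^2\le\mathbb E[\mathsf e^2\mid\mathsf k,\mathsf z]$.

We also have $z_\iota-\hat z_\iota\to0$ in probability and $\mathbb P(\iota\notin\mathcal G)\to0$. For continuous $g_k$, uniform integrability and Fatou's lemma now give

$$
N\sum_n\epsilon_n\mathbb E\big[\xi e_n[g]_n\big]\to m\sum_k\tau_k\langle s_kg_k\rangle, \tag{11}
$$

$$
\liminf N\sum_n\epsilon_n\mathbb E\big[e_n^2[g]_n\big]\ge\sum_k\tau_k\langle s_k^2g_k\rangle\qquad\text{if all }g_k\ge0. \tag{12}
$$

Both statements remain true with the sums restricted to $\mathcal G$, and with $g_n(z_n)$ in place of $[g]_n$.

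*3) The information constraint.* Let $f_k\in C^1[-1,1]$ and $T=\sum_n\epsilon_nw_nf_n(z_n)$. Subtracting the $S$-measurable terms $f_n(\hat z_n)$ gives

$$
\sum_n\epsilon_n\mathbb E\big[\xi e_n[f']_n\big]=\mathbb E[\xi T],\qquad |\mathbb E[\xi T]|\le\|\xi\|_2\sqrt{\operatorname{Var}T}.
$$

Multiply by $N$ and use (11). If $m>0$, we obtain

$$
\Big(\sum_k\tau_k\langle s_kf_k'\rangle\Big)^2\le\sum_k\tau_kr_k^2\langle f_k^2\rangle .
$$

This is trivial if $m=0$. The $f_k$ need not vanish at $\pm1$. By the Riesz representation theorem, the extension of $s_k$ by zero therefore has a weak derivative in $L^2(\mathbb R)$. Thus $s_k\in H_0^1$, and taking the supremum over the $f_k$ gives $I(\mathbf s)\le1$.

*4) The incentive constraint.* Let $\rho_k\ge0$ be even and $C^1$, with $\langle\rho_k\rangle=1$. Put $h_k(z)=\int_0^z(1-\rho_k)$. Then

$$
h_k(\pm1)=0,\qquad\langle h_k\rangle=\langle h_k'\rangle=0,\qquad2\langle zh_k\rangle=\langle\rho_kz^2\rangle-\tfrac13 .
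$$

Write $\lambda_n=\lambda+\eta_n$, which is $S$-measurable. Substituting (2) into (5) gives $T_1+T_2+T_3+T_4=0$, where

$$
\begin{aligned}
T_1&=\mathbb E[h_n'(z_n)e_n^2+2w_nh_n(z_n)e_n]=3\mathbb Ee_n^2-\mathbb E\big[(\rho_n(z_n)+2[\rho]_n)e_n^2\big],\\
T_2&=2w_n\mathbb E[h_n(z_n)\lambda_n]=2\epsilon_nw_n^2\langle zh_n\rangle-2\mathbb E\big[\xi e_n[h']_n\big],\\
T_3&=2\mathbb E[h_n'(z_n)e_n\lambda_n]=2\mathbb E\big[(h_n'(z_n)-h_n'(\hat z_n))e_n\lambda_n\big],\\
T_4&=\mathbb E[h_n'(z_n)\lambda_n^2]=\mathbb E\big[h_n'(z_n)(\lambda^2+2\eta_n\lambda)\big].
\end{aligned}
$$

Multiply by $N\epsilon_n=O(1)$ and sum over $\mathcal G$.

Since $e_n$ and $\lambda$ are bounded, Step 1 gives

$$
|T_3|\le CN^{-1/4}\mathbb Ee_n^2+C\,\mathbb P(|\lambda|>N^{-1/4}).
$$

The probability is $O(N^{-2})$ by the eighth-moment bound. By (10), the $T_3$ terms sum to $o(1)$.

The sums $\sum_{\mathcal G}N\epsilon_nh_n'(z_n)$ and $\sum_{\mathcal G}N\epsilon_n\eta_nh_n'(z_n)$ have independent centered terms. Their $L^2$ norms are $O(N^{1/2})$ and $O(N^{1/4})$. By Cauchy–Schwarz, the $T_4$ terms also sum to $o(1)$.

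Apply (12) to $T_1$ and (11) to $T_2$. Restoring the nonnegative terms $\mathbb Ee_n^2$ for $n\notin\mathcal G$, we get

$$
\begin{aligned}
\liminf3N\sum_n\epsilon_n\mathbb Ee_n^2&\ge\sum_k\tau_k\Big(3\langle\rho_ks_k^2\rangle-r_k^2\big(\langle\rho_kz^2\rangle-\tfrac13\big)+2m\langle s_k(1-\rho_k)\rangle\Big)\\
&=\frac V3+2m^2+\sum_k\tau_k\langle\rho_kF_k\rangle .
\end{aligned}
$$

Subtracting $3N\mathbb E\xi^2\to3m^2$ yields

$$
3\lim L\ge\frac V3-m^2+\sum_k\tau_k\langle\rho_kF_k\rangle .
$$

Replace each $s_k$ by its even part. This preserves $m$ and, by convexity, increases neither $I$ nor any $\langle\rho_kF_k\rangle$. Each $F_k$ is now even and continuous, so the supremum of $\langle\rho_kF_k\rangle$ over $\rho_k$ is $D_k$. Hence $\lim L\ge J(\mathbf s)$ for some $\mathbf s$ with $I(\mathbf s)\le1$. ∎

## Appendix C: Proof of Lemma 2

*1) The mask cannot be estimated accurately.* We use the van Trees inequality [17] in the following form. Let $W$ have a $C^1$ density on a compact interval, vanishing at the endpoints, with Fisher information $I_W$. Let the data have a smooth positive density on a fixed compact set given $W=u$, with Fisher information $I_N$ for every $u$. Then every estimator of $W$ has mean-squared error at least $1/(I_N+I_W)$.

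Here $I_W=\pi^2/R^2$. Given $W=u$, the signal has density $\prod_j\frac12(\varphi_j^{-u/\sqrt N})'(S_j)$. Its score is $-N^{-1/2}\sum_js_j'(z_j)/w_j$, a sum of independent centered terms. Thus

$$
I_N=\frac1N\sum_j\frac{\langle s_j'^2\rangle}{w_j^2}\to I(\mathbf s),\qquad q_N\le I_N+\frac{\pi^2}{R^2}.
$$

This proves $\limsup q_N<1$. Also $|U|\le2R$, so $q_N^{-1}$ is bounded.

*2) Expansions.* Regard all quantities as functions of $(W,z_1,\dots,z_N)$, and let $\partial$ be the derivative in $z_n$. The error $e_j$ is the posterior mean, over $u$, of

$$
w_j\big(z_j-\varphi_j^{(W-u)/\sqrt N}(z_j)\big)=N^{-1/2}s_j(z_j)(u-W)+O(1/N).
$$

This expansion holds uniformly, together with its first two derivatives in $z_j$.

The unnormalized posterior density depends on $z_n$ through a single factor. The first two $z_n$-derivatives of the logarithm of that factor are $O(N^{-1/2})$, uniformly in $u$. So, for $i=1,2$, applying $\partial^i$ to the posterior mean of a function $f$ gives the posterior mean of $\partial^if$, plus $O(N^{-1/2}(\|f\|_\infty+\|\partial f\|_\infty))$.

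Consequently the following bounds hold uniformly, for $i=1,2$:

$$
\begin{gathered}
e_j=N^{-1/2}s_j(z_j)U+O(1/N)\ \text{ for all }j,\qquad\partial^iU=O(N^{-1/2}),\\
\partial^ie_n=N^{-1/2}s_n^{(i)}(z_n)U+O(1/N),\qquad\partial^ie_j=O(1/N)\ \text{ for }j\ne n,\\
\xi=O(N^{-1/2}),\qquad\partial^i\xi=O(1/N),\qquad\partial^i\lambda=O(1/N).
\end{gathered} \tag{13}
$$

We have $\mathbb EU=\mathbb E[U\lambda]=0$ and $\mathbb E_t|\lambda|=O(N^{-1/2})$. Integrating the derivative bounds in $z_n$ gives, uniformly in $t$,

$$
\begin{gathered}
\mathbb E_tU=O(N^{-1/2}),\qquad\mathbb E_tU^2=q_N^{-1}+O(N^{-1/2}),\\
\mathbb E_t[U\lambda]=O(1/N),\qquad\mathbb E_t\lambda^2=\mathbb E\lambda^2+O(N^{-3/2}).
\end{gathered}
$$

Moreover, $\sum_j\epsilon_js_j(z_j)\to m$ in mean square under $\mathbb E_t$, uniformly in $t$. It follows that

$$
\begin{gathered}
N\mathbb E_te_n^2=q_N^{-1}s_n(t)^2+o(1),\qquad N\mathbb E_t[\xi e_n]=q_N^{-1}m\,s_n(t)+o(1),\\
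N\mathbb E_t[e_n\lambda]=o(1),\qquad N\mathbb E\xi^2=q_N^{-1}m^2+o(1).
\end{gathered} \tag{14}
$$

Substitution into (3) completes (i). Since $\alpha_n\partial x_n=w_n-\partial d_n=w_n+O(N^{-1/2})$, (ii) holds as well.

*3) The incentive profile.* Fix all variables except $z_n$. For large $N$, the map $z_n\mapsto\hat z_n=z_n-e_n/w_n$ is increasing and fixes $\pm1$. Let $t^+$ be the preimage of $t$. By (13), $t^+-t=e_n|_{z_n=t}/w_n+O(1/N)$.

Let $f$ be $e_n$ or $\xi$. Then $\mathbb E[f\mathbf 1\{\hat z_n\le t\}]=0$, and both $f$ and $\partial f$ are $O(N^{-1/2})$. Therefore

$$
\mathbb E[f\mathbf 1\{z_n\le t\}]=-\frac12\,\mathbb E\int_t^{t^+}f\,dz_n=-\frac{\mathbb E_t[fe_n]}{2w_n}+O(N^{-3/2}).
$$

Also $\mathbb E[Y\mathbf 1\{z_n\le t\}]=\epsilon_nw_n(t^2-1)/4$. Since $d_n=e_n+Y-\xi$, (4) becomes

$$
\Phi_n(t)=3\mathbb E_te_n^2-2\mathbb E_t[\xi e_n]+\epsilon_nw_n^2(1-t^2)+2\mathbb E_t[e_n\lambda]+\mathbb E_t\lambda^2+O(N^{-3/2}).
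$$

With (14), this proves (iii) with an error that tends to zero uniformly.

Finally, (13) and $\mathbb E_tU=O(N^{-1/2})$ give

$$
\Phi_n''(t)=2\mathbb E_t\big[(\partial d_n)^2+d_n\,\partial^2d_n\big]-2w_n\mathbb E_t[\partial d_n]=O(1/N).
$$

The error in (iii) thus has a bounded second derivative. Since it tends to zero uniformly, it also tends to zero in $C^1$. ∎

## Appendix D: Proof of Lemma 3

Divide $[-1,1]$ into $M$ blocks $B_j=[t_{j-1},t_j)$ of length $\Delta$. Choose $\Delta$ so small that $g'>0$ on the closure of $B_1$, $g'<0$ on $B_M$, and

$$
4\Delta(1+\|g'\|_\infty)<\min g. \tag{15}
$$

We use three families of intervals, all of length at least $\Delta$:

- the intervals $[y,t_{j+1})$, for $y\in B_j$ and $j<M$, with density $\nu^+(y)$;
- the intervals $[t_{j-2},y)$, for $y\in B_j$ and $j>1$, with density $\nu^-(y)$;
- the blocks $B_j$, with masses $\beta_j$.

Allow signed bounded triples $\nu=(\nu^+,\nu^-,\beta)$, with the supremum norm. Extend $\nu^\pm$ by zero outside their domains. For $t\in B_j$,

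$$
P_0\nu(t)=\beta_j+\int_{t_{j-1}-\Delta}^t\nu^++\int_t^{t_j+\Delta}\nu^-. \tag{16}
$$

Let $\mathbb X$ be the Banach space of functions that are Lipschitz on each block. Its norm is the supremum norm plus the largest of these Lipschitz constants. By (16), $P_0$ maps boundedly into $\mathbb X$.

The map $P_0$ has a bounded linear right inverse $T$. Given $f\in\mathbb X$, take $\nu^+=f'$ off $B_M$, take $\nu^-=-f'\mathbf 1_{B_M}$, and let $\beta_j$ be the constant remainder in (16). Furthermore,

$$
(P_\epsilon-P_0)\nu=\epsilon\big(t^2P_0(\nu/\ell^2)-P_0(c^2\nu/\ell^2)\big),
$$

so $\|P_\epsilon-P_0\|=O(\epsilon)$.

Next we find a strictly positive solution of $P_0\nu_0=g$. Take $\nu^+=g'$ on $B_1$ and $\nu^-=-g'$ on $B_M$. On the other blocks take $\nu^\pm=1+\max(\pm g',0)$. Then $\nu^+-\nu^-=g'$, so the remainders $\beta_j$ are constants, and they are positive by (15). Every component of $\nu_0$ is bounded below by a positive constant on its domain.

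For small $\epsilon$, the operator $P_\epsilon T$ is invertible on $\mathbb X$ by the Neumann series. Put

$$
\nu_N=\nu_0+T(P_\epsilon T)^{-1}(g_N-P_\epsilon\nu_0).
$$

Then $P_\epsilon\nu_N=g_N$ and $\nu_N\to\nu_0$ in the supremum norm. Hence $\nu_N\ge0$ for large $N$. ∎

## Appendix E: Proof of Theorem 2

*1) Strict improvement.* Take $s_k=r_k(|z|-|z|^7)/\sqrt3$. Then $I(\mathbf s)=12\tau/13<1$, every $F_k$ is nonpositive, and $m^2=\frac3{64}(\sum_k\tau_kr_k)^2$. Equation (6) gives the first lower bound on $1-\Lambda$.

*2) Reduction to one function.* Given $\mathbf s$ with $I(\mathbf s)\le1$, put

$$
\phi=\sqrt{\frac3{\tau V}}\sum_k\tau_ks_k,\qquad M=\langle\phi\rangle,\qquad\tilde\phi=\phi-\frac{\tau M}3,\qquad D=\max_z(\tilde\phi^2-z^2)\ge0.
$$

Cauchy–Schwarz gives $\langle\phi'^2\rangle\le3/\tau$. We have $m^2=\tau VM^2/3$ and $\sum_k\tau_kD_k\ge\max_z\sum_k\tau_kF_k$. Convexity of the square then gives

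$$
1-\frac{9J(\mathbf s)}V\le\tau\Big(1+\frac\tau3\Big)M^2-3D. \tag{17}
$$

When all $r_k$ are equal and all $s_k$ are equal, (17) is an equality and $I(\mathbf s)=\tau\langle\phi'^2\rangle/3$.

Passing to the even part of $\phi$ preserves $M$ and increases neither $D$ nor $\langle\phi'^2\rangle$. We may therefore work on $[0,1]$, with $\phi(1)=0$.

*3) A nearly optimal function.* Set

$$
H=1+\frac\tau6,\qquad\beta=1-\frac\tau{2H},\qquad\kappa=\frac{\tau^2}{8H^3},\qquad\phi_0(z)=\frac\tau6+z-\frac{(z-\beta)_+^2}{2\kappa}.
$$

Direct calculation gives

$$
\phi_0(1)=0,\qquad\int_0^1\phi_0=\frac12,\qquad E_0:=\int_0^1\phi_0'^2=\frac3\tau-\frac{(1-\tau/3)^3}{3\tau}<\frac3\tau .
$$

The function $\tilde\phi_0=\phi_0-\tau/6$ is at most $z$. It is concave, with endpoint values $0$ and $-\tau/6$, so it is also at least $-z$. Hence $D=0$. When the $r_k$ are equal, equality in (17) gives $1-\Lambda\ge\tau/4+\tau^2/12$.

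*4) The upper bound.* Let $\theta=1-\tau(\beta+\kappa)/3$. For every admissible $\phi$, integration by parts gives

$$
\theta M=\int_0^\beta\tilde\phi+\kappa\tilde\phi(0)+\kappa\int_0^1\phi'\phi_0'. \tag{18}
$$

Taking $\phi=\phi_0$ shows that $\theta/2=\beta^2/2+\kappa E_0$.

Let $\delta=\tau/6$, which is less than $\beta$. Apply Cauchy–Schwarz to (18), with weights $\max(z,\delta)$, $\delta$ and $1$ in the three terms. Using $\tilde\phi^2\le z^2+D$, we obtain

$$
\theta^2M^2\le\Big(\frac\theta2+\frac{\delta^2}2+\kappa\delta\Big)\Big(\frac\theta2+\kappa\Big(\frac3\tau-E_0\Big)+\Gamma D\Big),\qquad\Gamma=1+\log\frac\beta\delta+\frac\kappa\delta .
$$

For $0<\tau\le1$ we have $\kappa\le27\tau/343\le\delta/2$ and $\beta\le1-3\tau/7$. Hence $\beta+\kappa\le1-\tau/3$ and $\theta\ge7/9>3/4$. It follows that

$$
4M^2\le(1+A)\Big(1+B+\frac83\Gamma D\Big),\qquad A=\frac{2\tau^2}{27},\quad B=\frac\tau9\Big(1-\frac\tau3\Big)^3. \tag{19}
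$$

Substitute (19) into (17). To handle the terms containing $D$, note that

$$
\tau\Gamma\le\tau\Big(\frac32+\log\frac6\tau-\frac{3\tau}7\Big)\le\frac32+\log6-\frac37<3,
$$

because the middle expression increases on $(0,1]$. The coefficient of $D$ is thus at most $\frac14\cdot\frac43\cdot\frac{29}{27}\cdot\frac83\,\tau\Gamma-3<0$, and these terms can be dropped.

For the remaining terms,

$$
\Big(1+\frac\tau3\Big)\big(A+(1+A)B\big)\le\tau\Big[\frac{8\tau}{81}+\frac18\Big(1-\frac\tau3\Big)^2\Big]\le\frac\tau6 .
$$

The last step holds because the bracket is convex and is below $1/6$ at both $\tau=0$ and $\tau=1$. Therefore

$$
1-\Lambda\le\frac\tau4\Big(1+\frac\tau3+\frac\tau6\Big)=\frac\tau4+\frac{\tau^2}8 .\qquad∎
$$
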